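# Multipliers beat quadratic penalties: worst-case complexity of optimization with a continuum of sampled constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth nonconvex stochastic objective subject to a possibly infinite family of equality or inequality constraints, accessed by sampling. No constraint qualification is assumed. The constraints have uniformly bounded and Lipschitz Jacobians, a sampled constraint may be evaluated at several points, and violation is measured in root mean square. From a nearly feasible start, we show that $\tilde\Theta(\epsilon_c^{-2}\epsilon_L^{-3})$ constraint evaluations are necessary and sufficient to find, with constant probability, a point with violation $\epsilon_c$ and Lagrangian gradient $\epsilon_L$. If the point must instead be approximately stationary for a quadratic penalty function, the complexity is $\tilde\Theta(\epsilon_c^{-5/2}\epsilon_L^{-3})$. The lower bounds hold in high dimension for all randomized algorithms and all penalty parameters. The upper bounds are independent of the dimension and of the number of constraints, and use $\mathcal O(\epsilon_L^{-4})$ stochastic objective gradients. For bounded problem functions we also treat arbitrary starting points, where an approximate infeasible stationary point may be returned.

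## 1. Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x)=\mathbb E[F(x,\omega)]\quad\text{s.t.}\quad c(x,\xi)=0\ \text{ for $P$-almost every }\xi, \tag{1.1}$$

and its counterpart with inequalities. In physics-informed learning, $\xi$ is a collocation point and $c(x,\xi)$ is the residual of a boundary condition or differential equation. In robust design, $\xi$ is a scenario. Once there are more equations than variables, the linear independence constraint qualification (LICQ) fails everywhere.

Such constraints can be imposed in a *soft* or a *hard* way. The soft approach adds a multiple of the mean squared residual to $f$ and seeks a stationary point of the sum. The hard approach, taken by stochastic sequential quadratic programming (SQP), seeks a KKT point with whatever multipliers are appropriate. It is natural to ask whether the hard approach has a provable advantage.

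O'Neill and Tang [17], building on [5], analyze a stochastic SQP method for rank-deficient Jacobians, with dense collocation as their motivating example. They need $\mathcal O(\epsilon_c^{-2})$ iterations to reduce $\|J^Tc\|$. They need $\mathcal O(\epsilon_L^{-4})$ iterations to reduce the Lagrangian gradient, provided a merit parameter stays bounded away from zero. Each iteration evaluates every constraint, so the cost is unbounded as the collocation set is refined. They name inequality constraints and stochastic constraints as open directions. We treat both, in the almost-sure form (1.1).

Earlier methods that sample constraints rely on convexity of the constraints [12, 15, 16], or on finitely many constraints and a constraint qualification [13]. Another line of work treats finitely many constraints of the form $\mathbb E[c(x,\xi)]=0$ under regularity conditions [1, 7, 8]. One can write (1.1) as $\mathbb E\|c(x,\xi)\|^2=0$, but this constraint has zero gradient at every feasible point, so those conditions fail.

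### 1.1. Contributions

Let $J(x,\xi)$ be the Jacobian of $c(\cdot,\xi)$. Write $\|c(x)\|_P^2=\mathbb E\|c(x,\xi)\|^2$ and $J(x)^*y=\mathbb E[J(x,\xi)^Ty(\xi)]$. We call $x$ an $(\epsilon_c,\epsilon_L)$-**KKT point** of (1.1) if, for some square-integrable $y$,

$$\|c(x)\|_P\le\epsilon_c,\qquad \|\nabla f(x)+J(x)^*y\|\le\epsilon_L. \tag{1.2}$$

We call it an $(\epsilon_c,\epsilon_L)$-**penalty point** if (1.2) holds with $y=\rho\,c(x)$ for some scalar $\rho\ge0$. A start is *nearly feasible* if its violation is at most $\epsilon_c/20$. Under the smoothness and sampling assumptions of Section 2, and with no constraint qualification, we prove the following.

- **KKT points.** From a nearly feasible start, $\tilde{\mathcal O}(\epsilon_c^{-2}\epsilon_L^{-3})$ constraint evaluations suffice (Theorem 3.5). This is optimal up to logarithms (Theorem 4.4).
- **Penalty points.** From a nearly feasible start, the optimal number is $\tilde\Theta(\epsilon_c^{-5/2}\epsilon_L^{-3})$ (Theorems 3.6 and 4.5). In the worst case, the soft formulation is therefore polynomially more expensive, whichever optimizer is applied to it.
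- **Arbitrary starts.** If $f$ and $c$ are bounded, $\tilde{\mathcal O}(\delta^{-3})$ further evaluations give either a KKT point or a $\delta$-stationary point of the violation (Theorem 3.7).

The upper bounds cover inequalities and solve no linear systems. They use $\mathcal O(\epsilon_L^{-4})$ objective samples, the order of the unconstrained lower bound [3]. To our knowledge, no separation of this kind was known, and these are the first matching bounds for a continuum of nonconvex constraints without a constraint qualification.

The main new tool is a merit function of the *whole path* of iterates. It charges for increases in violation at every dyadic time scale. This forces the multipliers to vary slowly, so that they can be tracked with few samples.

| Method | Constraints | Assumption | Target | Constraint evaluations |
|---|---|---|---|---|
| SASC [12] | continuum, linear | convex $f$, saddle point | objective gap | $\tilde{\mathcal O}(\epsilon^{-2})$ |
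| ITSQP [17] | $m$ equalities | merit parameter bounded below | KKT‡ | $m\cdot\mathcal O(\epsilon_c^{-2}+\epsilon_L^{-4})$ |
| SPIDER [11] on the penalty | continuum | nearly feasible start | penalty point | $\epsilon_c^{-3}\epsilon_L^{-3}$ † |
| This paper | continuum | nearly feasible start | penalty point | $\tilde\Theta(\epsilon_c^{-5/2}\epsilon_L^{-3})$ |
| This paper | continuum | nearly feasible start | KKT point | $\tilde\Theta(\epsilon_c^{-2}\epsilon_L^{-3})$ |

*Table 1. †: Obtained by substituting smoothness $\epsilon_c^{-2}$ and noise level $\epsilon_c^{-1}$ into the bound of [11]. ‡: Infeasibility is measured by $\|J^Tc\|$.*

### 1.2. Organization

Section 2 gives the assumptions and the algorithm. Section 3 proves the upper bounds in three cases, Section 4 proves the lower bounds, and Section 5 concludes.

### 1.3. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\langle\cdot,\cdot\rangle_P$ for the inner product of $L^2(P)$. We abbreviate $c(x,\cdot)$ to $c(x)$. Inequalities between functions, and the parts $a_\pm=\max\{\pm a,0\}$, are taken pointwise and componentwise. We set $s\wedge t=\min\{s,t\}$. A tilde on an order symbol hides logarithmic factors.

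## 2. Problem Statement and Algorithm Description

We state the algorithm for the problem

$$\min_x f(x)\quad\text{s.t.}\quad c(x,\xi)\le0\ \text{ for $P$-almost every }\xi, \tag{2.1}$$

where $c(x,\xi)$ is a finite-dimensional vector. Its violation is $e(x):=c(x)_+$.

An $(\epsilon_c,\epsilon_L)$-KKT point of (2.1) satisfies $\|e(x)\|_P\le\epsilon_c$ and $\|\nabla f(x)+J(x)^*y\|\le\epsilon_L$, for some $y\ge0$ in $L^2(P)$ that vanishes wherever $c(x)<0$. It is a penalty point if $y=\rho\,e(x)$ for a scalar $\rho\ge0$.

Problem (1.1) reduces to (2.1) with the constraint $(c,-c)$. This preserves the norm of the violation and multiplies the constants $\kappa_J$ and $\Gamma$ below by $\sqrt2$. KKT and penalty points of the new problem are KKT and penalty points of (1.1).

**Assumption 2.1.** The function $f$ is bounded below by $f_{\inf}$ and has an $L$-Lipschitz gradient. The function $c$ is jointly measurable and $c(x_0)\in L^2(P)$. For every $\xi$, the Jacobian $J(\cdot,\xi)$ exists, is bounded in norm by $\kappa_J$, and is $\Gamma$-Lipschitz. The constants $L,\kappa_J,\Gamma$ are positive.

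**Assumption 2.2.** At any $x$ we can draw independent unbiased estimates of $\nabla f(x)$ with variance at most $M$. We can also draw independent indices $\xi\sim P$. One *constraint evaluation* returns $c(x,\xi)$ and $J(x,\xi)$ for one point and one index. An index may be used at several points, and each use is counted.

### 2.1. Step computation and algorithm

Fix $\rho>0$, $\theta\in(0,1]$ and $K=2^\ell$ with $\ell\ge1$. Write $e_k=e(x_k)$. The *anchor* of iteration $k$ at level $j$ is $a_j(k)=2^j\lfloor k/2^j\rfloor$. Our multiplier is the function

$$y_k=\rho\,e_k+\frac{\theta\rho}{\ell}\sum_{j=1}^{\ell}\big(e_k-e_{a_j(k)}\big)_+. \tag{2.2}$$

The two terms parallel the step decomposition in [17]. The first pulls toward feasibility, like the normal step. The second resists any increase of a constraint's violation since each anchor, and takes the place of the null-space condition on the tangential step. Since $e_i\ge0$,

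$$\rho\,e_k\le y_k\le(1+\theta)\rho\,e_k. \tag{2.3}$$

We estimate $J(x_k)^*y_k$ along a binary tree. Let $b_0=K$, and let $w_0$ be the average of $J(x_0,\xi)^Ty_0(\xi)$ over $b_0$ fresh indices. For $1\le k<K$, let $b_k$ be the largest power of two dividing $k$, and put $k^-=k-b_k$. With $b_k$ fresh indices, set

$$w_k=w_{k^-}+\frac1{b_k}\sum_{\xi}\Big[J(x_k,\xi)^Ty_k(\xi)-J(x_{k^-},\xi)^Ty_{k^-}(\xi)\Big]. \tag{2.4}$$

Recursive difference estimators and normalized steps appear in [11], and the tree arrangement in [4]. Regularization around several past iterates is used, in the space of variables and for another purpose, in [2].

> **Algorithm 2.1 (anchored multiplier method).**
>
> Input: $x_0,\rho,\theta,K=2^\ell$, a step length $\eta>0$, and integers $W,B\ge1$.
>
> For $k=0,\dots,K-1$:
> 1. If $W$ divides $k$, let $g_k$ be the average of $B$ stochastic gradients at $x_k$. Otherwise let $g_k=g_{k-1}$.
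> 2. Compute $w_k$.
> 3. Set $d_k=-\eta\,(g_k+w_k)/\|g_k+w_k\|$, or $d_k=0$ if $g_k+w_k=0$.
> 4. Set $x_{k+1}=x_k+d_k$.
>
> Return $(\hat x,\hat y)=(x_{\hat k},y_{\hat k})$, with $\hat k$ drawn independently and uniformly from $\{0,\dots,K-1\}$.

The functions $y_k$ are never stored. Both $y_k(\xi)$ and $y_{k^-}(\xi)$ are determined by evaluations at the points $x_{a_j(k)}$, $0\le j\le\ell$, which include $x_k$ and $x_{k^-}$. Since $\sum_{k=1}^{K-1}b_k=\ell K/2$, a run makes at most $(\ell+1)^2K$ constraint evaluations. It keeps $\mathcal O(\ell)$ vectors in memory.

## 3. Convergence Analysis

Throughout this section, Assumptions 2.1 and 2.2 hold. We write

$$\Phi(x)=f(x)+\frac\rho2\|e(x)\|_P^2,\qquad \Phi_{\inf}=\inf\Phi,\qquad r_k=\nabla f(x_k)+J(x_k)^*y_k.$$

### 3.1. Merit function and preliminary results

A *dyadic interval of level $j$* is an interval $[i2^j,(i+1)2^j]\subseteq[0,K]$, with $i$ an integer and $0\le j\le\ell$. Summing over the dyadic intervals of all levels, define

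$$Q_k=\sum_{[s,t]}\big\|(e_{t\wedge k}-e_{s\wedge k})_+\big\|_P^2,\qquad \phi_k=\Phi(x_k)-\Phi_{\inf}+\frac{\theta\rho}{2\ell}Q_k.$$

Then $Q_0=0$ and $\phi_k\ge0$. The first lemma shows that $r_k$ acts as the gradient of this merit function.

**Lemma 3.1.** For $0\le k<K$,
$$\phi_{k+1}\le\phi_k+r_k^Td_k+\tfrac12\big(L+\Gamma\|y_k\|_P+3\rho\kappa_J^2\big)\|d_k\|^2.$$

*Proof.* A term of $Q_k$ changes only if $s\le k<t$. Each level has one such interval, and it starts at $a_j(k)$. Hence
$$Q_{k+1}-Q_k=\sum_{j=0}^\ell\Big(\|(e_{k+1}-e_{a_j(k)})_+\|_P^2-\|(e_k-e_{a_j(k)})_+\|_P^2\Big).$$

Let $h=c(x_{k+1})-c(x_k)$. For $a\ge0$ we have $(e(x)-a)_+=(c(x)-a)_+$. The scalar inequality $(s+t)_+^2\le s_+^2+2s_+t+t^2$ therefore gives
$$\tfrac12\|(e_{k+1}-a)_+\|_P^2-\tfrac12\|(e_k-a)_+\|_P^2\le\langle(e_k-a)_+,h\rangle_P+\tfrac12\kappa_J^2\|d_k\|^2.$$

Apply this with $a=0$ and weight $\rho$, and with $a=e_{a_j(k)}$ and weight $\theta\rho/\ell$ for $0\le j\le\ell$. The weights total at most $3\rho$. Since $a_0(k)=k$, the linear terms add up to
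$$\langle y_k,h\rangle_P\le(J(x_k)^*y_k)^Td_k+\tfrac\Gamma2\|y_k\|_P\|d_k\|^2.$$
Adding the descent inequality for $f$ completes the proof. ∎

To keep the multipliers nonnegative, $Q_k$ charges only for increases. The next lemma shows that it controls decreases as well.

**Lemma 3.2.** For $0\le k<K$,
$$\sum_{i=1}^k\|y_i-y_{i^-}\|_P^2\le4\rho^2\big(2\ell\|e_0\|_P^2+3\ell^2Q_k\big).$$

*Proof.* If $2^j\le b_i$, then $a_j(i)=i$ and $a_j(i^-)=i^-$, so the $j$th terms of $y_i$ and $y_{i^-}$ both vanish. If $2^j>b_i$, then $a_j(i)=a_j(i^-)$. Thus, pointwise,
$$|y_i-y_{i^-}|\le2\rho\,|e_i-e_{i^-}|. \tag{3.1}$$

Let $S_j^\pm$ be the sum of $\|(e_{t\wedge k}-e_{s\wedge k})_\pm\|_P^2$ over the dyadic intervals of level $j$. Then $\sum_jS_j^+=Q_k$. Also $S_\ell^-\le\|e_0\|_P^2$, because $e_k\ge0$.

For real $a$ and $b$,
$$\sqrt{a_-^2+b_-^2}\le(a+b)_-+\sqrt{a_+^2+b_+^2}.$$
This is clear when the signs agree. If $a<0<b$, it follows from $-a=-(a+b)+b$, and the remaining case is symmetric.

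Apply this inequality to the increments over the two halves of each interval of level $j+1$. Minkowski's inequality gives $(S_j^-)^{1/2}\le(S_{j+1}^-)^{1/2}+(S_j^+)^{1/2}$. Iterating and using Cauchy–Schwarz, we obtain $(S_j^-)^{1/2}\le\|e_0\|_P+\sqrt{\ell Q_k}$.

The intervals $[i^-,i]$, $1\le i\le k$, are distinct dyadic intervals of level below $\ell$. Therefore
$$\sum_{i=1}^k\|e_i-e_{i^-}\|_P^2\le\sum_{j<\ell}(S_j^++S_j^-)\le Q_k+2\ell\|e_0\|_P^2+2\ell^2Q_k.$$
Combining this with (3.1) proves the lemma. ∎

We now choose the parameters. Fix a failure probability $\gamma\in(0,1)$ and an accuracy $\epsilon>0$. Suppose that $D,Y>0$ and $\bar D:=16D/\gamma$ satisfy

$$\Phi(x_0)-\Phi_{\inf}\le D,\qquad\text{and}\qquad 2\rho\|e(x)\|_P\le Y\ \text{ whenever }\ \Phi(x)-\Phi_{\inf}\le\bar D. \tag{3.2}$$

Define

$$N=1+\frac{\kappa_J\Gamma Y^2D}{\epsilon^3}+\frac{\kappa_J^2\rho\bar D}{\theta\epsilon^2}+\frac{\kappa_J^2Y^2+(L+\Gamma Y)D}{\epsilon^2}. \tag{3.3}$$

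Let $\ell$ be the least positive integer with $2^\ell\ge48\ell^3N$, and set

$$K=2^\ell,\qquad\eta=\frac D{K\epsilon},\qquad W=\Big\lceil\frac\epsilon{L\eta}\Big\rceil,\qquad B=1+\Big\lfloor\frac M{\epsilon^2}\Big\rfloor. \tag{3.4}$$

Let $k_*$ be the first $k<K$ with $\phi_k>\bar D$, or $k_*=K$ if there is none. Then $k_*\ge1$. The event $\{k<k_*\}$ is determined by the samples drawn before iteration $k$. On that event, (2.3) and (3.2) give

$$\|y_k\|_P\le2\rho\|e_k\|_P\le Y,\qquad Q_k\le\frac{2\ell\bar D}{\theta\rho}. \tag{3.5}$$

**Lemma 3.3.** Under (3.2)–(3.4), $\ \mathbb E\sum_{k<k_*}\|w_k-J(x_k)^*y_k\|^2\le K\epsilon^2$.

*Proof.* Let $\zeta_i$ be the batch average at iteration $i$ minus its conditional mean. The error of $w_k$ is the sum of $\zeta_i$ over the chain $i=k,k^-,(k^-)^-,\dots,0$. An index $i$ lies in the chain of $k$ exactly when $i\le k<i+b_i$.

On $\{k<k_*\}$ we may replace each $\zeta_i$ in the chain by $\zeta_i1_{\{i<k_*\}}$. These are martingale differences, hence orthogonal. The quantity in the lemma is therefore at most $\sum_ib_i\,\mathbb E[1_{\{i<k_*\}}\|\zeta_i\|^2]$.

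The term $i=0$ is at most $\kappa_J^2Y^2$. For $i\ge1$, a summand of (2.4) equals
$$J(x_i,\xi)^T(y_i-y_{i^-})(\xi)+\big(J(x_i,\xi)-J(x_{i^-},\xi)\big)^Ty_{i^-}(\xi).$$
The difference of Jacobians has norm at most $\min\{2\kappa_J,\Gamma\eta b_i\}$, so its squared norm is at most $2\kappa_J\Gamma\eta b_i$. On $\{i<k_*\}$, the conditional mean of $b_i\|\zeta_i\|^2$ is thus at most
$$2\kappa_J^2\|y_i-y_{i^-}\|_P^2+4\kappa_J\Gamma Y^2\eta b_i.$$

Sum over $i$, using Lemma 3.2 at $k=k_*-1$, the bounds (3.5), and $\eta\sum_{i\ge1}b_i=\ell D/(2\epsilon)$. The total is at most
$$5\ell\kappa_J^2Y^2+\frac{48\ell^3\kappa_J^2\rho\bar D}\theta+\frac{2\ell\kappa_J\Gamma Y^2D}\epsilon\le48\ell^3N\epsilon^2\le K\epsilon^2.\qquad∎$$

All three cases below follow from the next theorem.

**Theorem 3.4.** Let Assumptions 2.1 and 2.2 and condition (3.2) hold, and choose the parameters by (3.3)–(3.4). Algorithm 2.1 uses $\mathcal O(N\log^5(2N))$ constraint evaluations and at most $(1+LD/\epsilon^2)(1+M/\epsilon^2)$ stochastic gradients. With probability at least $1-\gamma$,
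$$\Phi(\hat x)-\Phi_{\inf}\le\bar D\qquad\text{and}\qquad\|\nabla f(\hat x)+J(\hat x)^*\hat y\|\le16\epsilon/\gamma.$$

*Proof.* Minimality of $\ell$ gives $K\le96\ell^3N$ and $\ell=\mathcal O(\log 2N)$. The objective gradient is refreshed at most $1+K/W\le1+LD/\epsilon^2$ times. This proves both counts.

Each iterate lies within $(W-1)\eta\le\epsilon/L$ of the last refresh point. With the choice of $B$, this gives $\mathbb E\|g_k-\nabla f(x_k)\|\le2\epsilon$. By Lemma 3.3 and Cauchy–Schwarz,
$$\mathbb E\sum_{k<k_*}\|g_k+w_k-r_k\|\le3K\epsilon.$$

As usual for normalized steps [9],
$$r_k^Td_k\le-\eta\|g_k+w_k\|+\eta\|g_k+w_k-r_k\|\le-\eta\|r_k\|+2\eta\|g_k+w_k-r_k\|.$$
Moreover, $(L+\Gamma Y+3\rho\kappa_J^2)\eta\le3N\epsilon/K\le\epsilon$. Summing Lemma 3.1 over $k<k_*$ and using $K\eta\epsilon=D$ yields
$$\mathbb E\Big[\phi_{k_*}+\eta\sum_{k<k_*}\|r_k\|\Big]\le D+6D+\tfrac12D\le8D.$$

By Markov's inequality, $\Pr(k_*<K)\le8D/\bar D=\gamma/2$. Also $\mathbb E[1_{\{\hat k<k_*\}}\|r_{\hat k}\|]\le8\epsilon$, so the event $\{\hat k<k_*,\ \|r_{\hat k}\|>16\epsilon/\gamma\}$ has probability at most $\gamma/2$. Outside these two events, both conclusions hold. ∎

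### 3.2. Case I: KKT points from a nearly feasible start

**Theorem 3.5.** Let Assumptions 2.1 and 2.2 hold, with $f(x_0)-f_{\inf}\le\Delta$ for some $\Delta>0$, and $\|e(x_0)\|_P\le\epsilon_c/20$. With suitable parameters, Algorithm 2.1 returns an $(\epsilon_c,\epsilon_L)$-KKT point, with a multiplier satisfying $\|\hat y\|_P\le1600\Delta/\epsilon_c$, with probability at least $9/10$. It uses
$$\tilde{\mathcal O}\Big(\frac{\kappa_J\Gamma\Delta^3}{\epsilon_c^2\epsilon_L^3}+\frac{\kappa_J^2\Delta^2}{\epsilon_c^2\epsilon_L^2}+\frac{\Gamma\Delta^2}{\epsilon_c\epsilon_L^2}+\frac{L\Delta}{\epsilon_L^2}+1\Big)$$
constraint evaluations and $\mathcal O\big((1+L\Delta\epsilon_L^{-2})(1+M\epsilon_L^{-2})\big)$ stochastic gradients.

*Proof.* Take
$$\rho=800\Delta/\epsilon_c^2,\qquad D=2\Delta,\qquad Y=2\rho\epsilon_c,\qquad\gamma=1/10. \tag{3.6}$$
Then $f_{\inf}\le\Phi_{\inf}\le\Phi(x_0)\le f_{\inf}+2\Delta$ and $\bar D=320\Delta$. The level set in (3.2) therefore lies in $\{\Phi\le f_{\inf}+322\Delta\}$. In addition,
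$$\Phi(x)\le f_{\inf}+400\Delta\quad\Longrightarrow\quad\|e(x)\|_P\le\epsilon_c. \tag{3.7}$$
So (3.2) holds. Apply Theorem 3.4 with $\theta=1$ and $\epsilon=\epsilon_L/160$. The sign, complementarity and norm conditions on $\hat y$ follow from (2.3). ∎

By (2.3), $\hat x$ is approximately stationary for a *weighted* quadratic penalty whose pointwise weights lie in $[\rho,2\rho]$. Pointwise weights are also adapted in the practical training of physics-informed networks [14]. The next case shows what it costs to make all the weights equal.

### 3.3. Case II: Penalty points from a nearly feasible start

In the rest of Section 3, the tolerances lie in $(0,1]$ and order symbols hide the problem constants.

**Theorem 3.6.** Under the assumptions of Theorem 3.5, two runs of Algorithm 2.1 produce an $(\epsilon_c,\epsilon_L)$-penalty point with probability at least $4/5$. They use $\tilde{\mathcal O}(\epsilon_c^{-5/2}\epsilon_L^{-3})$ constraint evaluations and $\mathcal O(\epsilon_L^{-4})$ stochastic gradients.

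*Proof.* The first run finds a point that nearly minimizes a proximal regularization of $\Phi$, a notion familiar from composite optimization [10]. The second run reduces the gradient.

Keep (3.6), and set
$$\mu=L+\Gamma Y,\qquad\epsilon=10^{-4}\min\{\epsilon_L,\sqrt{\mu\Delta}\},\qquad\theta=\epsilon/\sqrt{\mu\Delta}.$$
With probability at least $9/10$, the first run gives $(\hat x,\hat y)$ with $\Phi(\hat x)\le f_{\inf}+322\Delta$, $\|\hat y\|_P\le Y$, and residual at most $160\epsilon$. Assume that it does.

Write $\hat e=e(\hat x)$ and $d=x-\hat x$. By (2.3), $\hat y\ge0$ and $\langle\hat y,c(\hat x)\rangle_P=\langle\hat y,\hat e\rangle_P$. Hence, for every $x$,
$$\begin{aligned}\frac\rho2\|e(x)\|_P^2&\ge\langle\hat y,c(x)\rangle_P-\frac{\|\hat y\|_P^2}{2\rho}\\&\ge\frac\rho2\|\hat e\|_P^2-\frac{\|\hat y-\rho\hat e\|_P^2}{2\rho}+(J(\hat x)^*\hat y)^Td-\frac{\Gamma Y}2\|d\|^2.\end{aligned}$$
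Again by (2.3), $\|\hat y-\rho\hat e\|_P^2/(2\rho)\le322\theta^2\Delta=322\epsilon^2/\mu$. Adding the quadratic lower bound for $f$ gives
$$\Phi(x)\ge\Phi(\hat x)-322\epsilon^2/\mu-160\epsilon\|d\|-\tfrac\mu2\|d\|^2.$$

Let $\tilde\Phi(x)=\Phi(x)+\frac{3\mu}2\|d\|^2$ and $\tilde D=14000\epsilon^2/\mu$. Young's inequality yields
$$\tilde\Phi(x)\ge\tilde\Phi(\hat x)-\tilde D+\tfrac\mu2\|d\|^2. \tag{3.8}$$

Run the algorithm again from $\hat x$ on the objective $f+\frac{3\mu}2\|\cdot-\hat x\|^2$, whose gradient is $4\mu$-Lipschitz. Use the same $\rho,Y,\epsilon,\gamma$, the gap $\tilde D$, and $\tilde\theta=\min\{1,\epsilon/(\kappa_JY)\}$.

On the level set $\{\tilde\Phi\le\inf\tilde\Phi+160\tilde D\}$ we have $\Phi\le\Phi(\hat x)+\Delta$, so $\|e\|_P\le\epsilon_c$ by (3.7). Together with (3.8), this verifies (3.2). On the same set, (3.8) gives $\mu\|d\|\le(322\mu\tilde D)^{1/2}\le2124\epsilon$. With probability at least $9/10$, the second output $\tilde x$ lies in this set and satisfies
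$$\|\nabla f(\tilde x)+\rho J(\tilde x)^*e(\tilde x)\|\le160\epsilon+3\mu\|\tilde x-\hat x\|+\tilde\theta\kappa_JY\le6533\epsilon\le\epsilon_L.$$

It remains to count. We have $\rho=\Theta(\epsilon_c^{-2})$, $Y,\mu=\Theta(\epsilon_c^{-1})$ and $\epsilon=\Theta(\epsilon_L)$. In the first run $\theta=\Theta(\epsilon_c^{1/2}\epsilon_L)$, so $N=\mathcal O(\epsilon_c^{-5/2}\epsilon_L^{-3})$. In the second, $\tilde D=\Theta(\epsilon_c\epsilon_L^2)$ and $\tilde\theta=\Theta(\epsilon_c\epsilon_L)$, so $N=\mathcal O(\epsilon_c^{-2}\epsilon_L^{-2})$. The two runs use $\mathcal O(\epsilon_L^{-4})$ and $\mathcal O(\epsilon_L^{-2})$ stochastic gradients, respectively. ∎

### 3.4. Case III: Arbitrary starting points

**Theorem 3.7.** Let Assumptions 2.1 and 2.2 hold. Suppose also that $\|c(x,\xi)\|\le\kappa_c$ and $f(x)-f_{\inf}\le\Delta$ for all $x$ and $\xi$, and let $\delta\in(0,1]$. From any $x_0$, using $\tilde{\mathcal O}(\epsilon_c^{-2}\epsilon_L^{-3}+\delta^{-3})$ constraint evaluations and $\mathcal O(\epsilon_L^{-4})$ stochastic gradients, one can find with probability at least $4/5$ either an $(\epsilon_c,\epsilon_L)$-KKT point or a point with
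$$\|e(x)\|_P>\epsilon_c/80\qquad\text{and}\qquad\|J(x)^*e(x)\|\le\delta\|e(x)\|_P. \tag{3.9}$$

*Proof.* We perform one round for each $\sigma\in\{\kappa_c,\kappa_c/2,\kappa_c/4,\dots\}$ that exceeds $\epsilon_c/20$, in decreasing order. If there is none, Theorem 3.5 applies directly. Otherwise let $I$ be the number of rounds and put $\gamma=1/(20I)$.

A round starts at a point with $\|e\|_P\le\sigma$. It runs Algorithm 2.1 with zero objective and
$$\rho=1,\quad D=\frac{\sigma^2}2,\quad Y=2\sigma\sqrt{17/\gamma},\quad\theta=\min\Big\{1,\frac\delta{2\kappa_J}\Big\},\quad\epsilon=\frac{\gamma\delta\sigma}{128}.$$
Condition (3.2) holds and $N=\tilde{\mathcal O}(\delta^{-3})$. Write $\hat e=e(\hat x)$. By Theorem 3.4 and (2.3), with probability at least $1-\gamma$,
$$\|J(\hat x)^*\hat e\|\le\frac{\delta\sigma}8+\frac\delta2\|\hat e\|_P.$$
In that case, (3.9) holds whenever $\|\hat e\|_P\ge\sigma/4$.

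Next, average $\|\hat e(\xi)\|^2$ over $\lceil16\kappa_c^2/(\gamma\sigma^2)\rceil$ fresh indices. Return $\hat x$ if the average exceeds $\sigma^2/8$, and otherwise continue from $\hat x$. The average has variance at most $\gamma\sigma^2\|\hat e\|_P^2/16$. By Chebyshev's inequality, the probability of returning when $\|\hat e\|_P<\sigma/4$, or continuing when $\|\hat e\|_P>\sigma/2$, is at most $\gamma$.

So with probability at least $9/10$, the rounds end either with (3.9) or at a nearly feasible point. In the latter case, apply Theorem 3.5. ∎

If $\|J^*e\|\ge\sigma_J\|e\|_P$ everywhere for some $\sigma_J>0$, then choosing $\delta<\sigma_J$ excludes (3.9).

## 4. Lower Bounds

The lower bounds use finitely many scalar equality constraints. They hold even if the algorithm knows $f$ and $P$ and may choose which constraint to evaluate. Notation introduced here is local to this section, and $C$ denotes absolute constants.

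### 4.1. A hidden chain

The chain structure and its smooth cutoff follow [6, 3]. Each link is spread thinly over all constraints. Hiding of this kind is used by Peng, Tang and Jia [18] for unconstrained finite sums with individually smooth terms. We give a self-contained version suited to both of our embeddings.

Fix a nondecreasing $C^\infty$ function $\chi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Since $\chi\ge0$, we have $(\chi')^2\le2\|\chi''\|_\infty\chi$. Put
$$\bar a=1+16\|\chi'\|_\infty,\qquad\bar\omega=4\sqrt{\bar a},\qquad\lambda=1/(4\bar\omega).$$

Let $2\le T\le m$. Given sign vectors $s_1,\dots,s_T\in\{\pm1\}^m$, set $u_i=s_i/\sqrt m$. For $z=(z_1,\dots,z_T)\in(\mathbb R^m)^T$, define
$$\omega_i=\sqrt{1+\|z_i\|^2},\qquad q_i=z_i/\omega_i,\qquad p_i=u_i^Tq_i.$$
The number $p_i\in(-1,1)$ measures progress on link $i$. With $\alpha_0=1$, let
$$\alpha_i=\chi(4p_i-2),\qquad\beta_i=\chi(4p_i-1),\qquad A_i=\alpha_{i-1}\,\chi\Big(1-\sum_{l\ge i}\beta_l\Big).$$
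Finally, set
$$U=\sum_{i=1}^TA_iu_i,\qquad V=\sum_{i=1}^TA_iq_i,\qquad Z=\lambda\sum_{i=1}^T(\omega_i-1),$$
$$H=1-\sum_{i=1}^T\alpha_{i-1}^2(1+p_i),\qquad G=H+U^TV.$$
At $z=0$ we have $H=G=Z=0$, $U=u_1$ and $V=0$.

**Lemma 4.1.**

(a) At each $z$, at most one $A_i$ is nonzero. Consequently $\|U\|,\|V\|\le1$ and $H,G\ge-2T$.

(b) The maps $U$, $V$ and $\sqrt m\,U_j$ ($1\le j\le m$) are bounded by $C$, as are their first two derivatives.

(c) For each of $H,G,Z$, the Hessian and the gradient with respect to any one block $z_i$ have norm at most $C$. The full gradient has norm at most $C\sqrt T$.

*Proof.* (a) If $A_i>0$, then every $l\ge i$ has $\beta_l<1$. Hence $p_l<1/2$ and $\alpha_l=0$ for these $l$, so all later $A$'s vanish. The stated bounds follow.

(b) The map $z_i\mapsto q_i$ has derivative $(I-q_iq_i^T)/\omega_i$. Its first two derivatives are bounded by $C$, and the same then holds for $p_i,\alpha_i,\beta_i$.

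Where $A_i=0$, one of its factors is $\chi$ at a nonpositive argument, so all derivatives of $A_i$ vanish. Where $A_i>0$,
$$\Big\|\nabla\sum_{l\ge i}\beta_l\Big\|^2=\sum_{l\ge i}\|\nabla\beta_l\|^2\le C\sum_{l\ge i}\beta_l\le C,$$
and the Hessian of this sum is block diagonal with bounded blocks. Thus $A_i$ has bounded first and second derivatives, and only one index contributes at each point. Since $\sqrt m\,U_j=\sum_iA_is_{ij}$, (b) follows.

(c) Each summand of $H$ has bounded derivatives and involves at most two consecutive blocks. Splitting the sum into even and odd terms proves the claim for $H$. The function $Z$ is separable, and the claim for $G$ follows from (b). ∎

**Lemma 4.2.** If $p_T<3/4$, then $\|\nabla_{z_i}(H+Z)\|\ge\lambda/2$ for some $i$.

*Proof.* Let $i$ be the first index with $p_i<3/4$. Then $\alpha_{i-1}=1$, so $a:=-\partial H/\partial p_i$ lies in $[1,\bar a]$. The block gradient is
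$$g=-\frac a{\omega_i}(u_i-p_iq_i)+\lambda q_i.$$

If $\omega_i\ge\bar\omega$, then
$$q_i^Tg=\lambda(1-\omega_i^{-2})-\frac{ap_i}{\omega_i^3}\ge\frac{3\lambda}4-\frac{\bar a}{\bar\omega^3}=\frac\lambda2.$$

If $\omega_i<\bar\omega$, then
$$-u_i^Tg=\frac{a(1-p_i^2)}{\omega_i}-\lambda p_i\ge\lambda\big(4(1-p_i^2)-p_i\big)\ge\lambda.$$
The last step holds because $4(1-p^2)-p$ is concave and equals $1$ at both $-1$ and $3/4$. Since $\|q_i\|,\|u_i\|\le1$, the claim follows. ∎

Call a family of problems indexed by $s=(s_1,\dots,s_T)$ *admissible* if:

- $f$, $P$ and $x_0$ do not depend on $s$, and $z$ is a fixed linear function of $x$;
- each constraint is a fixed function of $x$, $G$, $V$, $\|U\|^2$, $\alpha_T$, and at most one coordinate $U_j$.

**Lemma 4.3.** There is an absolute constant $m_0$ with the following property. Let $m\ge m_0$, and let a randomized algorithm make at most $T\lfloor m/64\rfloor$ constraint evaluations on an admissible family. Then, for some $s$, its output satisfies $p_T<1/4$ with probability at least $9/10$.

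*Proof.* Consider the open set $O_i=\{z:\ p_l<1/4\text{ for all }l\ge i\}$. There $\alpha_l=\beta_l=0$ for $l\ge i$, so $A_i=\alpha_{i-1}$ and $A_l=0$ for $l>i$. Since $U^TV=\sum_lA_l^2p_l$, the terms of $G$ containing $p_i$ cancel:
$$G=1-\alpha_{i-1}^2-\sum_{l<i}\big[\alpha_{l-1}^2(1+p_l)-A_l^2p_l\big].$$

Thus, on $O_i$, the quantities $G$, $V$, $\alpha_T$ and $\|U\|^2=\sum_lA_l^2$ are given by formulas involving only $s_1,\dots,s_{i-1}$. The formula for $U_j$ involves in addition the single sign $s_{ij}$. Call these the level-$i$ formulas.

Draw $s$ uniformly and fix all other randomness. Let $m'=\lfloor m/64\rfloor$. Pad the run to exactly $Tm'$ evaluations and divide them into $T$ consecutive groups of size $m'$. In a *simulated run*, answer group $i$ using the level-$i$ formulas, giving a default answer if they are undefined. Regard the output as one more point of group $T$.

Fix a point of group $i$ and an index $l\ge i$. Condition on $s_1,\dots,s_{i-1}$ and on the entries of $s_i$ used in earlier answers, revealing these one at a time. This determines the point. At most $m'$ entries of $s_l$ have been revealed, and the others remain independent and uniform.

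In $p_l=m^{-1/2}\sum_js_{lj}q_{lj}$, the revealed entries contribute at most $\sqrt{m'/m}\le1/8$. By Hoeffding's inequality, the others contribute $1/8$ or more with probability at most $e^{-m/128}$.

By a union bound, every point of every group $i$ lies in $O_i$, except with probability at most $(Tm'+1)Te^{-m/128}$. This is at most $1/10$ for $m\ge m_0$, because $T\le m$. On the good event, all simulated values and gradients are correct, so by induction the true and simulated runs coincide. Averaging gives the required $s$. ∎

Below, $\varphi$ is the function with $\varphi(0)=0$ and $\varphi'(t)=\min\{1,(t+4)_+\}$. It satisfies $\varphi\ge-4$, and $\varphi(t)=t$ for $t\ge-3$.

### 4.2. KKT points

**Theorem 4.4.** There are absolute constants $\epsilon_0,\kappa_0>0$ such that the following holds for $\epsilon_c,\epsilon_L\in(0,\epsilon_0]$. Consider any randomized algorithm making at most $\kappa_0\epsilon_c^{-2}\epsilon_L^{-3}$ constraint evaluations. There is an instance of (1.1), of dimension depending on the tolerances, with $L=\kappa_J=\Gamma=\Delta=1$, $M=0$ and $c(x_0)=0$, on which the output fails to be an $(\epsilon_c,\epsilon_L)$-KKT point with probability at least $9/10$.

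*Proof.* Let $x=(z,v)$ with $v\in\mathbb R^m$, let $x_0=0$, and let $P$ be uniform on $\{1,\dots,m\}$. Define
$$h_j(z)=\frac G{\sqrt m}-\sqrt m\,U_jV_j,\qquad c(x,j)=\frac{v_j-h_j(z)}{C_1},$$
$$f(x)=\frac14\varphi\Big(\frac{\mathbf 1^Tv}{T\sqrt m}\Big)+\frac Z{4T}.$$
By Lemma 4.1 and $T\le m$, a large enough absolute constant $C_1$ gives $\kappa_J,\Gamma\le1$. Also $c(0)=0$, $f(0)=0$, $f\ge-1$, and $\nabla f$ is $(1/T)$-Lipschitz. The family is admissible, and
$$\mathbf 1^Th/\sqrt m=G-U^TV=H.$$

Set $m=\lfloor T^2/(C_1\epsilon_c)^2\rfloor$. Suppose that $\|c(x)\|_P\le\epsilon_c$ and $p_T<1/4$. Then
$$\big|\mathbf 1^Tv/\sqrt m-H\big|\le\|v-h\|\le C_1\sqrt m\,\epsilon_c\le T.$$
So the argument of $\varphi$ is at least $-3$, where $\varphi'=1$.

Let $\dot z$ be the unit vector along the block gradient from Lemma 4.2, and set $d=(\dot z,h'(z)\dot z)$. Writing dots for derivatives along $\dot z$, Lemma 4.1 gives
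$$\|h'(z)\dot z\|\le|\dot G|+\max_j|\sqrt m\,\dot U_j|\,\|V\|+\max_j|\sqrt m\,U_j|\,\|\dot V\|\le C.$$
Hence $\|d\|\le C_2$ for an absolute constant $C_2$. Since $J(x,j)d=0$ for all $j$, every multiplier $y$ satisfies
$$\|\nabla f(x)+J(x)^*y\|\ge\frac{\nabla f(x)^Td}{C_2}=\frac{\dot H+\dot Z}{4C_2T}\ge\frac\lambda{8C_2T}.$$

With $T=\lfloor\lambda/(9C_2\epsilon_L)\rfloor$, this exceeds $\epsilon_L$. For small $\epsilon_0$ we have $2\le T\le m$, $m\ge m_0$ and $Tm=\Theta(\epsilon_c^{-2}\epsilon_L^{-3})$. Lemma 4.3 completes the proof. ∎

Replacing $f$ and $c$ by $\Delta f(\Gamma x/\kappa_J)$ and $(\kappa_J^2/\Gamma)\,c(\Gamma x/\kappa_J)$ gives the lower bound $\Omega(\kappa_J\Gamma\Delta^3\epsilon_c^{-2}\epsilon_L^{-3})$, for any fixed constants and sufficiently small tolerances. So the leading term of Theorem 3.5 also has the right dependence on the problem constants.

### 4.3. Penalty points

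In the next instance, the hidden direction is carried by the constraint *values*. It enters the penalty gradient through a cross term of the squared residual. This lets us shorten each link by a factor of order $\sqrt{\epsilon_c}$ without making it easier to discover.

**Theorem 4.5.** There are absolute constants $\epsilon_0,\kappa_0>0$ such that the following holds for $\epsilon_c,\epsilon_L\in(0,\epsilon_0]$. Consider any randomized algorithm making at most $\kappa_0\epsilon_c^{-5/2}\epsilon_L^{-3}$ constraint evaluations. There is a feasible instance of (1.1), of dimension depending on the tolerances, with $L=\kappa_J=\Gamma=\Delta=1$, $M=0$ and $\|c(x_0)\|_P\le\epsilon_c/20$, on which the output $x$ satisfies, with probability at least $9/10$,
$$\|c(x)\|_P>\epsilon_c\qquad\text{or}\qquad\inf_{\rho\in\mathbb R}\|\nabla f(x)+\rho J(x)^*c(x)\|>\epsilon_L.$$

*Proof.* **The instance.** Let $\sigma=\epsilon_c/40$, and let $R\in(0,1]$ be chosen below. The variable is $x=(t,Rz,Rv)$, with $t\in\mathbb R$ and $v\in\mathbb R^m$. Let $x_0=0$ and $f(x)=\frac14\varphi(t/20)$. Give index $0$ probability $1/2$, and each of $1,\dots,m$ probability $1/(2m)$. Define
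$$c(x,0)=\sigma\big(\sqrt S-3\alpha_T\big),\qquad c(x,j)=\sigma\sqrt m\Big(\frac{v_j}{2T}-U_j\Big)\quad(j\ge1),$$
where
$$S=5+t^2+\frac{G+Z+\frac12\|v-V\|^2+\frac12\|U\|^2}T-\|U\|^2-\frac{\|v\|^2}{4T^2}.$$
This family is admissible, and $L,\Delta\le1$.

**Smoothness.** We have $G\ge-2T$, $\frac12\|v-V\|^2\ge\frac14\|v\|^2-\frac12$ and $T\ge2$. Therefore
$$S\ge1+t^2+\frac{\|v\|^2}{8T}.$$
By Lemma 4.1, the gradient and Hessian of $S$ in $(t,z,v)$ have norm at most $C(1+|t|+\|v\|/T)\le C\sqrt S$. Hence the first two derivatives of $\sqrt S-3\alpha_T$ and of $\sqrt m\,U_j$ in these variables are bounded by an absolute constant $C_3\ge1$.

Choose
$$R=\sqrt{C_3\sigma},\qquad m=\lfloor(TR/\sigma)^2\rfloor,$$
with $\epsilon_0$ small enough that $R\le1/2$. In the variable $x$, each constraint has Hessian norm at most $C_3\sigma/R^2=1$. Its gradient norm is at most $C_3\sigma/R+\sigma\sqrt m/(2TR)\le1$.

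**Feasibility.** Take $z_i=2u_i$ for all $i$, and $v=0$. Then $p_i=2/\sqrt5>3/4$, so $U=V=0$ and $\alpha_T=1$. The constraints $j\ge1$ hold. Since $G\le0$ and $Z\le T$ there, $S\le6$ at $t=0$. Some $t$ therefore gives $S=9$, and constraint $0$ holds too.

**The violation.** Wherever $\alpha_T=0$, expanding the squares and using $G=H+U^TV$ gives
$$\|c(x)\|_P^2=\frac{\sigma^2}2\Big(S+\Big\|\frac v{2T}-U\Big\|^2\Big)=\frac{\sigma^2}2\Big(5+t^2+\frac{\mathcal E(z,v)}T\Big), \tag{4.1}$$
where
$$\mathcal E=H+Z+\tfrac12\|v-U-V\|^2\ge-2T.$$
As $\mathcal E(0,0)=1/2$, we obtain $\|c(x_0)\|_P\le2\sigma=\epsilon_c/20$.

**No penalty point has $p_T<1/4$.** Suppose that $p_T<1/4$ and $\|c(x)\|_P\le40\sigma$. Then (4.1) holds near $x$ and gives $|t|<60$. Hence $\nabla f(x)=(1/80,0,0)$.

Differentiating $\mathcal E$ shows that
$$\nabla(H+Z)=\nabla_z\mathcal E+(U'+V')^T\nabla_v\mathcal E.$$
By Lemmas 4.1 and 4.2, $\|\nabla\mathcal E\|\ge\lambda_1$ for an absolute constant $\lambda_1>0$. By (4.1),
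$$J(x)^*c(x)=\frac{\sigma^2}4\,(2t,g),\qquad g=\frac{\nabla\mathcal E}{TR}.$$

Choose $T=\lfloor10^{-4}\lambda_1/(R\epsilon_L)\rfloor$, so that $\|g\|\ge10^4\epsilon_L$. For $\epsilon_L\le10^{-4}$, the distance from $\nabla f(x)$ to the line spanned by $J(x)^*c(x)$ is
$$\frac{\|g\|}{80\sqrt{4t^2+\|g\|^2}}\ge\frac{\min\{1,\|g\|\}}{80\cdot121}>\epsilon_L.$$

**The count.** For small $\epsilon_0$ we have $2\le T\le m$ and $m\ge m_0$. Moreover, $T=\Theta(\epsilon_c^{-1/2}\epsilon_L^{-1})$ and $m=\Theta(\epsilon_c^{-2}\epsilon_L^{-2})$. Lemma 4.3 completes the proof. ∎

Theorem 4.5 allows $\rho$ to be chosen after the run, so it covers every rule for updating the penalty parameter. By (4.1), $c(x)\ne0$ whenever $p_T<1/4$. The bound therefore also applies to finding approximately feasible stationary points of the nonsmooth merit function $f+\tau^{-1}\|c\|_P$, for any $\tau>0$. Theorem 3.5 applies to these same instances and finds a KKT point with $\tilde{\mathcal O}(\epsilon_c^{-2}\epsilon_L^{-3})$ evaluations.

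## 5. Conclusion

For smooth sampled constraints and a nearly feasible start, we determined up to logarithms the dimension-free cost of two notions of solution, with no constraint qualification. At equal tolerances $\epsilon$, a KKT point costs $\tilde\Theta(\epsilon^{-5})$ constraint evaluations, while a penalty point costs $\tilde\Theta(\epsilon^{-11/2})$. The smaller cost is already attained by penalty weights that vary across the constraints by a factor of two.

The algorithm needs bounds on the problem constants and evaluates each sampled constraint at logarithmically many points. We have not optimized its numerical constants or tested it computationally. The start in Theorem 4.5 is nearly, but not exactly, feasible, and we do not know whether the separation persists from an exactly feasible start. The optimal rates when each sampled constraint can be evaluated only once are also not settled here.
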